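\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cA}{{\cal A}}

\title{A short proof of semiparametric consistency\\
for minimum $\gamma$-power divergence of Q-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Eguchi's theorem that the minimum $\gamma$-power divergence estimator in a multiplicative model for the Q-function is consistent regardless of the nuisance function.
We write the expected excess loss as a sum of one-dimensional integrals whose sign can be read off.
This identity replaces the convexity argument, the analysis of equality and the invariance property used earlier, and it covers every real $\gamma$, including $0$ and $-1$.
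Almost sure convergence then requires only Fatou's lemma and the ordinary strong law.
The original statement leaves its regularity conditions implicit.
We state them and show that none can be omitted.
\end{abstract}

\section{Introduction}\label{sec1}

In the study of dynamic treatment regimes, the best treatment for a patient is the one that maximizes the Q-function, the mean outcome given the covariate and the treatment.
A positive factor depending only on the covariate has no effect on this choice, so one would like to avoid modeling it.
Eguchi \cite{eguchi2022} achieves this by means of the $\gamma$-power divergence, cf.\ Fujisawa \& Eguchi \cite{fujisawa2008} for its use in robust statistics and Good \cite{good1971} for the underlying pseudospherical score.
His main result, Theorem 5 of \cite{eguchi2022}, says that the minimum $\gamma$-power divergence estimator ($\gamma$-MDE) is consistent whatever that factor may be.

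The proof in \cite{eguchi2022} goes through a divergence on the space of Q-functions.
Each Q-function is transformed into a probability vector, an auxiliary function is shown to be convex, its tangent inequality is summed, and the case of equality is examined.
An invariance property then connects the divergence with the loss.
The later monograph \cite[Proposition 1]{eguchi2024} uses the same convexity argument, whose auxiliary function is undefined at $\gamma=0,-1$.
For $\gamma>0$ one can instead quote H\"older's inequality with its equality condition, cf.\ Kanamori \& Fujisawa \cite{kanamori2013}, but the other indices then need separate inequalities.
All these arguments concern the expected loss.
The passage to the estimator in \cite{eguchi2022} rests on pointwise convergence of the empirical loss, which is not sufficient, as Example \ref{ex1} shows.

We work with the loss directly.
An increment of the loss is an integral of $t^{\gamma-1}$, and the normalization in the loss says that the corresponding integrals of $t^{\gamma}$ sum to zero.
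Adding the two gives the sign of the expected excess loss and the case of equality at once.
The resulting integral is familiar from the quasi-likelihood of Wedderburn \cite{wedderburn1974}, cf.\ Yilmaz \cite{yilmaz2013} for its identification with the $\beta$-power divergence, and \cite{kanamori2013} and \cite[Section 1.3]{eguchi2024} for the link between the two divergences through rescaling.
For the passage to the estimator we use the local infimum of Wald \cite{wald1949}, cf.\ Hess \cite{hess1996} and Cavazos-Cadena \& Gonz\'alez-Far\'{\i}as \cite{cavazos2007} for general consistency criteria.
These devices are classical, and our contribution is the short, complete proof that they give here.

Section \ref{sec2} fixes the model and the conditions.
The whole proof is in Section \ref{sec3}, which gives the identity, and Section \ref{sec41}, which deduces consistency.
Section \ref{sec42} is a supplement on linear models with an unbounded parameter space.
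Section \ref{sec5} shows why the conditions are needed, and Section \ref{sec6} contains closing remarks.

\section{Framework}\label{sec2}

Let $(X_i,A_i,Y_i)$, $i\ge1$, be independent copies of a triple $(X,A,Y)$ of covariate, treatment and outcome, and let $\Pn$ denote the average over the first $n$ copies.
The outcome is nonnegative, the treatment lies in a set $\cA$ of $m$ elements, and the treatment probabilities $p(a|x)>0$ are known.
The model is
\[
Q(x,a):=\E[Y|X=x,A=a]=\exp\{f(x)+g(x,a,\psi_0)\},\qquad \psi_0\in\Psi\subset\R^d,
\]
with a known measurable function $g$ and an unknown measurable function $f$.
Put $W=Y/p(A|X)$.
Summing over the values of $A$ gives, for any measurable $F$,
\begin{equation}\label{ipw}
\E[WF(X,A)|X=x]=\sum_{a\in\cA}Q(x,a)F(x,a).
\end{equation}

Fix $\gamma\in\R$ and normalize $e^g$ by
\[
q_\psi(x,a)=\frac{e^{g(x,a,\psi)}}{N(e^{g(x,\cdot,\psi)})},\qquad
N(v)=\begin{cases}
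\big(\sum_a v_a^{1+\gamma}\big)^{1/(1+\gamma)},&\gamma\ne-1,\\[1mm]
\big(\prod_a v_a\big)^{1/m},&\gamma=-1.
\end{cases}
\]
Thus $\sum_a q_\psi^{1+\gamma}=1$ if $\gamma\neq-1$, and $\sum_a\log q_\psi=0$ if $\gamma=-1$.
With $q_0=q_{\psi_0}$, the model reads
\begin{equation}\label{scale}
Q(x,a)=c(x)\,q_0(x,a),\qquad c(x)=e^{f(x)}N(e^{g(x,\cdot,\psi_0)})>0.
\end{equation}
The $\gamma$-MDE $\hat\psi_n$ is any minimizer over $\Psi$ of
\[
L_n(\psi)=\Pn\ell_\psi,\qquad
\ell_\psi=\begin{cases}
-W q_\psi(X,A)^\gamma/\gamma,&\gamma\ne0,\\
-W\log q_\psi(X,A),&\gamma=0.
\end{cases}
\]
For $\gamma\ne0,-1$ this is exactly the loss (22) of \cite{eguchi2022}.
At $\gamma=0$ and $\gamma=-1$ we have taken the limits of $\ell_\psi+W/\gamma$ and $m^{\gamma/(1+\gamma)}\ell_\psi$, respectively.
Neither adjustment changes the minimizers.

We use the policy equivalence of \cite{eguchi2022} in the following form.

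\begin{definition}
Write $\psi\sim\psi_0$ if the vectors $e^{g(X,\cdot,\psi)}$ and $e^{g(X,\cdot,\psi_0)}$ are almost surely proportional, that is, if $q_\psi(X,\cdot)=q_0(X,\cdot)$ almost surely.
\end{definition}

Our conditions are integrability, identifiability and continuity:
\begin{itemize}
\item[(C1)] $\E|\ell_{\psi_0}|<\infty$;
\item[(C2)] $\psi\sim\psi_0$ only if $\psi=\psi_0$;
\item[(C3)] $g(x,a,\psi)$ is continuous in $\psi$.
\end{itemize}
The first two are used tacitly in \cite{eguchi2022}, where $\E\ell_{\psi_0}$ is subtracted and $\psi_0$ is taken to be the only minimizer of the expected loss.
Only (C1) involves $f$.
By \eqref{ipw} and \eqref{scale}, $\E|\ell_{\psi_0}|$ is at most a constant times $\E c(X)=\E N(Q(X,\cdot))$.
Hence (C1) holds whenever every treatment has a finite mean outcome $\E Q(X,a)$.

\section{Excess $\gamma$-power loss}\label{sec3}

Let $\Delta_\psi=\ell_\psi-\ell_{\psi_0}$.

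\begin{theorem}\label{thm1}
For every $\gamma\in\R$ and $\psi\in\Psi$,
\begin{equation}\label{key}
\E[\Delta_\psi|X=x]=c(x)\sum_{a\in\cA}\int_{q_0(x,a)}^{q_\psi(x,a)}\{t-q_0(x,a)\}\,t^{\gamma-1}\,dt .
\end{equation}
This quantity is positive unless $q_\psi(x,\cdot)=q_0(x,\cdot)$, in which case it is zero.
\end{theorem}

\begin{proof}
By definition, $\Delta_\psi=-W\int_{q_0(X,A)}^{q_\psi(X,A)}t^{\gamma-1}dt$.
Omitting the arguments $(x,a)$, we have
\[
\E[\Delta_\psi|X=x]=-c\sum_a q_0\int_{q_0}^{q_\psi}t^{\gamma-1}dt,
\qquad
0=c\sum_a\int_{q_0}^{q_\psi}t^{\gamma}dt,
\]
the first by \eqref{ipw} and \eqref{scale}, and the second by the normalization of $q_\psi$ and $q_0$.
Their sum is \eqref{key}.
Between the limits of integration, $t-q_0$ has the sign of $q_\psi-q_0$.
So each integral in \eqref{key} is positive unless its limits coincide.
\end{proof}

The nuisance function enters \eqref{key} only through the positive factor $c(x)$, and therefore cannot affect the sign.

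\section{Estimation of the policy parameter}\label{sec4}

\subsection{Semiparametric consistency}\label{sec41}

The only property of the $\gamma$-MDE that we need is that it satisfies
\begin{equation}\label{better}
L_n(\psi_n)\le L_n(\psi_0).
\end{equation}

\begin{theorem}\label{thm2}
Let $\gamma\in\R$ and assume {\rm(C1)--(C3)}.
With probability one, no sequence $\psi_n\in\Psi$ satisfying \eqref{better} has a cluster point in $\Psi$ other than $\psi_0$.
Such a sequence therefore converges to $\psi_0$ if and only if it lies in a compact subset of $\Psi$.
In particular, if $\Psi$ is compact, then $\hat\psi_n\to\psi_0$ almost surely, whatever the nuisance function $f$.
\end{theorem}

\begin{proof}
The variables $\Delta_\psi$ have a common integrable lower bound.
Indeed, $\ell_{\psi_0}$ is integrable, and $\ell_\psi\ge0$ if $\gamma\le0$.
If $\gamma>0$, then $q_\psi\le1$, so $\ell_\psi\ge-W/\gamma$, and \eqref{ipw} and \eqref{scale} give $\E W\le m\E c(X)=m\gamma\E|\ell_{\psi_0}|<\infty$.

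For $B$ in a countable base of nonempty open sets of $\Psi$, put $\Delta_B=\inf_{\theta\in B}\Delta_\theta$.
By (C3) the infimum can be taken over a countable dense subset, so it is measurable.
By the strong law, with probability one,
\[
\Pn\Delta_B\to\E\Delta_B\in(-\infty,\infty]\quad\text{for all }B\text{ in the base}.
\]
Fix a sample sequence with this property, and let $\psi\ne\psi_0$.
Take basic sets $B_k\ni\psi$ with diameters tending to zero.
Then $\Delta_{B_k}\to\Delta_\psi$ by (C3), so Fatou's lemma, Theorem \ref{thm1} and (C2) give
\[
\liminf_{k\to\infty}\E\Delta_{B_k}\ge\E\Delta_\psi>0 .
\]
Hence $\E\Delta_B>0$ for some basic $B\ni\psi$, and for all large $n$,
\[
\inf_{\theta\in B}L_n(\theta)-L_n(\psi_0)\ge\Pn\Delta_B>0 .
\]
By \eqref{better}, $\psi_n\notin B$ for all large $n$.
Thus $\psi$ is not a cluster point.

Finally, a sequence in a compact set with only one cluster point converges to it, and a convergent sequence together with its limit is compact.
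\end{proof}

This completes the proof of the main result.

\subsection{Linear models}\label{sec42}

The concrete models in \cite{eguchi2022}, including the one simulated there, have $g$ linear in $\psi$.
For these, compactness is unnecessary.

For part of the range of $\gamma$, this supplement uses two standard facts.
A class $\cal H$ of integrable functions is called Glivenko--Cantelli if $\sup_{h\in\cal H}|\Pn h-\E h|\to0$ almost surely.
\begin{itemize}
\item[(a)] If $V$ is a finite-dimensional vector space of measurable functions, then $\{\tanh v:v\in V\}$ is Glivenko--Cantelli \cite[Lemmas 2.6.15, 2.6.18 and Theorems 2.4.3, 2.6.7]{vw1996}.
\item[(b)] If ${\cal H}_1,\dots,{\cal H}_k$ are Glivenko--Cantelli with integrable envelopes and $\varphi:\R^k\to\R$ is continuous, then $\{\varphi(h_1,\dots,h_k):h_j\in{\cal H}_j\}$ is Glivenko--Cantelli, provided it has an integrable envelope \cite{vw2000}.
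\end{itemize}

\begin{proposition}\label{prop1}
Let $\gamma\in\R$, $\Psi=\R^d$ and $g(x,a,\psi)=\psi^\top s(x,a)$.
Assume {\rm(C2)} and $\E Q(X,a)<\infty$ for all $a$.
With probability one, $\hat\psi_n$ exists for all large $n$ and converges to $\psi_0$.
\end{proposition}

\begin{proof}
We show that, almost surely, every sequence satisfying \eqref{better} converges to $\psi_0$.
The closed sets $\{\psi:L_n(\psi)\le L_n(\psi_0)\}$ are then eventually bounded, which also gives existence.

Let $-1\le\gamma\le0$.
Then $-\log q_\psi$ is convex in $\psi$, and $\ell_\psi$ is a nondecreasing convex function of it.
So $L_n$ is convex, and the usual argument for convex losses applies.
The bounded sequence $\psi_0+(\psi_n-\psi_0)/\max\{1,|\psi_n-\psi_0|\}$ also satisfies \eqref{better}.
It tends to $\psi_0$ by Theorem \ref{thm2}, and hence so does $\psi_n$.

For the other indices, $\rho=\gamma/(1+\gamma)$ is positive.
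Put $z_b=(1+\gamma)\psi^\top\{s(X,b)-s(X,A)\}$.
Since $z_A=0$,
\[
\ell_\psi=-\frac W\gamma\Big(\max\Big\{1,\sum_{b\in\cA}e^{z_b}\Big\}\Big)^{-\rho}.
\]
The last factor is continuous on $[-\infty,\infty]^m$.
It is thus a continuous function of $(\tanh z_b)_b\in[-1,1]^m$, which we extend continuously to $\R^m$.
The envelope $W/|\gamma|$ is integrable, so (a) and (b) give $\sup_\psi|L_n(\psi)-\E\ell_\psi|\to0$ almost surely.
Fix such a sample sequence and write $r(\psi)=\E\Delta_\psi\ge0$.
Then \eqref{better} implies $r(\psi_n)\to0$.

Suppose $\psi_n\not\to\psi_0$.
Pass to a subsequence along which $|\psi_n-\psi_0|\ge\varepsilon>0$, the direction of $\psi_n-\psi_0$ tends to a unit vector $v$, and \eqref{key} at $\psi=\psi_n$ tends to zero for almost every $x$.
Each integral in \eqref{key} increases strictly as its upper limit moves away from $q_0$ on either side, so $q_{\psi_n}(x,\cdot)\to q_0(x,\cdot)$.
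Taking logarithms of ratios gives
\[
(\psi_n-\psi_0)^\top\{s(x,a)-s(x,b)\}\to0\qquad(a,b\in\cA).
\]
Therefore $v^\top\{s(X,a)-s(X,b)\}=0$ almost surely.
This means $\psi_0+v\sim\psi_0$, contrary to (C2).
\end{proof}

\section{Examples}\label{sec5}

Read with no conditions at all, Theorem 5 of \cite{eguchi2022} is false.
Condition (C2) is needed because equivalent parameters have the same loss.
We now show, for every $\gamma$, that none of compactness, (C3) and (C1) can be deleted from the last assertion of Theorem \ref{thm2}.

Let $X$, $A$ and $U$ be independent and uniform on $(0,1)$, $\{0,1\}$ and $[1/2,3/2]$, respectively.
Let $Y=Ue^{f(X)}$, $\psi_0=0$ and $g(x,a,0)=0$.
Since $N$ is homogeneous and strictly increasing in each coordinate, $\ell_\psi/W$ is a strictly decreasing continuous function of $g(X,A,\psi)-g(X,1-A,\psi)$.

\begin{example}[Compactness]\label{ex1}
Take $f=0$, $\Psi=\R$ and $g(x,a,\psi)=a\,T(2\sin\psi x)$, where $T(u)=\max\{-1,\min\{u,1\}\}$.
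Conditions (C1)--(C3) hold, and $L_n$ converges pointwise to a function whose only minimizer is $0$.
Almost surely $X_1,\dots,X_n$ are linearly independent over the rationals.
By Kronecker's theorem \cite[Chapter XXIII]{hardy}, the points $(\psi X_1,\dots,\psi X_n)$, $\psi\in\R$, are then dense modulo $2\pi$.
Hence some $\psi$ satisfies $T(2\sin\psi X_i)=2A_i-1$ for all $i\le n$.
Such values minimize every summand of $L_n$, so they are exactly its minimizers.
Each has $|\sin\psi X_1|\ge1/2$, and so $|\hat\psi_n|\ge\pi/6$ for all $n$.
\end{example}

\begin{example}[Continuity]
Reparametrize Example \ref{ex1} by $\theta\in[-\pi/2,\pi/2]$, with $\psi=\tan\theta$ in the interior and $\psi=1$ at the endpoints.
The parameter space is now compact, and (C1) and (C2) hold.
However, $|\hat\theta_n|\ge\arctan(\pi/6)$ for all $n$.
\end{example}

\begin{example}[Integrability]
Take $f(x)=1/x$, $\Psi=[-1,1]$ and $g(x,a,\psi)=a\psi$, so that (C2) and (C3) hold.
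Let $X_{(1)}<X_{(2)}$ be the two smallest of the first $n$ covariates, and let $W_{(1)}$ be the weight of the observation with covariate $X_{(1)}$.
The pair $(nX_{(1)},nX_{(2)})$ converges in law to the first two points of a unit Poisson process.
Hence $n\exp\{1/X_{(2)}-1/X_{(1)}\}\to0$ in probability, and the sum of all other weights is negligible relative to $W_{(1)}$.
Thus $nL_n/W_{(1)}$ is, uniformly on $\Psi$, within $o_P(1)$ of one of two fixed strictly monotone functions.
It follows that $|\hat\psi_n|\to1$ in probability.
\end{example}

\section{Discussion}\label{sec6}

The identity \eqref{key} uses the same normalization as the argument of \cite{eguchi2022}, and its right side is the exact remainder in the tangent inequality used there.
Computing the remainder directly removes the need for a convex function and for a separate study of equality.
It also shows that the singularities at $\gamma=0$ and $\gamma=-1$ come only from writing antiderivatives of $t^{\gamma-1}$ and $t^\gamma$ as powers.
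The parametric form of $q_\psi$ plays no part in the identity.
Replacing $q_\psi$ by $Q_1/N(Q_1)$ for an arbitrary positive $Q_1$ and averaging over $X$ therefore recovers Theorem 1 of \cite{eguchi2022} as well.

Theorem \ref{thm2} needs no uniform law of large numbers and no moment condition away from $\psi_0$, because the loss supplies its own lower bound.
Independence enters its proof only through the strong law, so the theorem also holds for stationary ergodic data.
Like the original theorem, it concerns a single stage.
The backward recursion over several stages involves estimated pseudo-outcomes and is not treated here.

\begin{thebibliography}{99}

\bibitem{cavazos2007}
Cavazos-Cadena, R. and Gonz\'alez-Far\'{\i}as, G. (2007).
A basic result on the consistency of maximum likelihood estimators.
Comunicaci\'on T\'ecnica I-07-08, CIMAT.

\bibitem{eguchi2022}
Eguchi, S. (2022).
Minimum information divergence of Q-functions for dynamic treatment resumes.
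arXiv:2211.08741.

\bibitem{eguchi2024}
Eguchi, S. (2024).
{\it Minimum Gamma Divergence for Regression and Classification Problems}.
arXiv:2408.01893.

\bibitem{fujisawa2008}
Fujisawa, H. and Eguchi, S. (2008).
Robust parameter estimation with a small bias against heavy contamination.
{\it J. Multivariate Anal.} 99, 2053--2081.

\bibitem{good1971}
Good, I. J. (1971).
Comment on ``Measuring information and uncertainty'' by R. J. Buehler.
In {\it Foundations of Statistical Inference}, 337--339. Holt, Rinehart and Winston.

\bibitem{hardy}
Hardy, G. H. and Wright, E. M. (1979).
{\it An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press.

\bibitem{hess1996}
Hess, C. (1996).
Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator.
{\it Ann. Statist.} 24, 1298--1315.

\bibitem{kanamori2013}
Kanamori, T. and Fujisawa, H. (2013).
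Robust estimation under heavy contamination using enlarged models.
arXiv:1311.5301.

\bibitem{vw1996}
van der Vaart, A. W. and Wellner, J. A. (1996).
{\it Weak Convergence and Empirical Processes}. Springer.

\bibitem{vw2000}
van der Vaart, A. W. and Wellner, J. A. (2000).
Preservation theorems for Glivenko--Cantelli and uniform Glivenko--Cantelli classes.
In {\it High Dimensional Probability II}, 115--133. Birkh\"auser.

\bibitem{wald1949}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
{\it Ann. Math. Statist.} 20, 595--601.

\bibitem{wedderburn1974}
Wedderburn, R. W. M. (1974).
Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method.
{\it Biometrika} 61, 439--447.

\bibitem{yilmaz2013}
Yilmaz, Y. K. (2013).
Generalized beta divergence.
arXiv:1306.3530.

\end{thebibliography}

\end{document}
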